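\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\uc}{\underline{c}}

\title{A Short Convergence Proof for Federated Trilevel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trilevel learning describes tasks in which three optimization problems are nested inside one another. For data spread over many workers, Jiao et al.\ (2024) introduced the asynchronous method AFTO, and their main theorem bounds by $\mathcal{O}(1/\epsilon^2)$ the number of iterations it needs to reach an $\epsilon$-stationary point. Existing analyses of such descent--ascent methods either 1) compare consecutive dual steps through a potential with several correction terms, or 2) rely on regularity theorems for a value function. This paper gives a short proof of the theorem that does neither. We evaluate a known potential at a single dual maximizer, and we control staleness by noting that the waiting periods of a worker never overlap. The only tools are the descent lemma and elementary inequalities for projections and inner products. The resulting bound is explicit, holds for all positive dual step-sizes, and does not need the original hypotheses on how far the master moves.
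\end{abstract}

\section{Introduction}

Robust hyperparameter tuning and domain adaptation are two learning tasks with three nested levels of decisions \citep{sato2021,jiao2024}. With data held by $N$ workers, such a task takes the form
\begin{equation}\label{eq:tlo}
\begin{array}{l}
\min \sum_{j=1}^N f_{1,j}(x_1,x_2,x_3)\quad \mathrm{s.t.}\\[1mm]
\qquad x_2=\arg\min_{x_2'}\sum_{j=1}^N f_{2,j}(x_1,x_2',x_3)\quad \mathrm{s.t.}\\[1mm]
\qquad\qquad x_3=\arg\min_{x_3'}\sum_{j=1}^N f_{3,j}(x_1,x_2',x_3').
\end{array}
\end{equation}
Asynchronous Federated Trilevel Optimization (AFTO), due to \citet{jiao2024}, replaces the two lower levels by cutting planes and runs gradient descent--ascent on a regularized Lagrangian. Theorem~1 of that paper states an iteration complexity of $\mathcal{O}(1/\epsilon^2)$.

A proof of this theorem faces three difficulties: 1) the dual step raises the Lagrangian that the primal step lowers; 2) the regularization changes over time; 3) workers compute with outdated multipliers. We treat each one in a few lines. Our potential is twice the dual maximum of the regularized Lagrangian minus its current value. The dual step lowers this potential, and the effect of the primal step can be read off at the maximizer for the \emph{new} primal point. The changes in regularization telescope. Finally, each dual step makes at most one update of any given worker stale.

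This work contributes the following.

\textbf{1.} A self-contained proof of the iteration complexity of AFTO is given in three short lemmas. The algorithm, the formula for the primal step-size and the stationarity measure are unchanged.

\textbf{2.} Several hypotheses are removed. The proof needs neither a lower bound on the master's movement, nor an upper bound on its movement over a delay window, nor upper bounds on the dual step-sizes.

\textbf{3.} All constants are made explicit, including the role of the lower bounds on the regularization.

\section{Related Work}

\subsection{Distributed Nested Optimization}
A centralized gradient method for multilevel problems, with an asymptotic guarantee, is given in \citep{sato2021}. Cutting planes are combined with an asynchronous primal--dual method for bilevel problems in \citep{jiao2023} and for trilevel problems in \citep{jiao2024}. The same design is applied to prompt tuning in \citep{ma2026}, again with complexity $\mathcal{O}(1/\epsilon^2)$. These three works take their dual regularization from \citep{xu2020}. The analysis there compares the optimality conditions of two consecutive dual steps and estimates second differences of the dual iterates. Its potential carries correction terms that involve ratios of consecutive regularization parameters. The proof in \citep{jiao2024} is deferred to a supplement that was not available to us, so our comparison of techniques is with \citep{xu2020} and the works below.

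\subsection{Potential Functions for Minimax Problems}
A second line of analysis works with the value function $\Phi(u)=\max_y \Lh(u,y)$ \citep{lin2020,bot2020}. A substantially shortened version appears in \citep{tapia2026}, for synchronous updates and fixed strong concavity. It uses the smoothness of $\Phi$, a formula for $\nabla\Phi$ and the Lipschitz continuity of the maximizer, and then unrolls a recursion for the tracking error.

The potential $2\Phi-\Lh$ is not ours. The closest work is \citep{zhang2022}, where it is applied to a synchronous method together with the smoothness of $\Phi$, the formula for $\nabla\Phi$ and a general error bound. Related potentials appear in \citep{yang2020,zhang2020}, and the latter also uses the familiar device of comparing two maxima at one maximizer. Charging delay errors to recent steps is classical \citep{bertsekas1989,sun2017}. What we add is the observation that these devices suffice by themselves for AFTO. We never differentiate $\Phi$, never compare two maximizers, and solve no recursion, although delays and varying regularization are both present.

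\section{Asynchronous Federated Trilevel Learning}

We first recall the parts of AFTO \citep{jiao2024} that the theorem concerns, and then put them in a compact form.

\subsection{Hyper-Polyhedral Approximation}
Worker $j$ holds $u_j=(x_{1,j},x_{2,j},x_{3,j})$, and the master holds $u_0=(z_1,z_2,z_3)$, where $x_{i,j},z_i\in\mathbb{R}^{d_i}$. Put $u=(u_0,\dots,u_N)$ and $F(u)=\sum_{j=1}^N f_{1,j}(u_j)$. AFTO approximates Eq.~\eqref{eq:tlo} by minimizing $F$ subject to $x_{1,j}=z_1$ for all $j$ and to at most $M$ linear cuts $a_l^\top u\le \xi_l$. The Lagrangian is
\begin{equation}\label{eq:lag}
L_p=F(u)+\sum_l\lambda_l(a_l^\top u-\xi_l)+\sum_{j=1}^N\theta_j^\top(x_{1,j}-z_1).
\end{equation}
The multipliers $\lambda=(\lambda_l)$ and $\theta=(\theta_j)$ range over the boxes
\[
\Lambda=\{0\le\lambda_l\le\sqrt{\alpha_4}\ \ \forall l\},\qquad
\Theta=\{\|\theta_j\|_\infty\le\sqrt{\alpha_5}/d_1\ \ \forall j\},
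\]
so that $\|\lambda\|^2\le M\alpha_4$ and $\|\theta\|^2\le N\alpha_5$. Cuts are added or dropped only at iterations $t<T_1$. How they are generated plays no role below.

\subsection{Asynchronous Federated Algorithm}
Let $Q^{t+1}$ be the set of workers that are active in the step from $t$ to $t+1$. The master waits for $S$ of them, and each worker belongs to at least one of any $\tau$ consecutive sets. We count the master as a block that is always active, so $0\in Q^{t+1}$. For $t\ge\tau$, the last activation time $\hat t_j=\max\{k\le t:j\in Q^k\}$ satisfies $t-\hat t_j<\tau$. The regularized Lagrangian is
\[
\Lh_t=L_p-\tfrac12c_1^t\|\lambda\|^2-\tfrac12c_2^t\|\theta\|^2,
\]
and one iteration reads
\begin{align}
u_j^{t+1}&=\begin{cases}
u_j^t-\eta\nabla_{u_j}L_p(u^{\hat t_j},\lambda^{\hat t_j},\theta^{\hat t_j}),& j\in Q^{t+1},\\
u_j^t,& j\notin Q^{t+1},
\end{cases}\label{eq:primal}\\
\lambda^{t+1}&=\Proj_\Lambda\big(\lambda^t+\eta_\lambda\nabla_\lambda\Lh_t(u^{t+1},\lambda^t,\theta^t)\big),\label{eq:lambda}\\
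\theta^{t+1}&=\Proj_\Theta\big(\theta^t+\eta_\theta\nabla_\theta\Lh_t(u^{t+1},\lambda^t,\theta^t)\big),\label{eq:theta}
\end{align}
where $\Proj$ is the Euclidean projection. In \citep{jiao2024} the master updates $z_1,z_2,z_3,\lambda,\theta$ one after another. The iterates are the same, because $\nabla_{z_i}\Lh_t$ depends only on the multipliers and $\nabla_\theta\Lh_t$ does not depend on $\lambda$.

For a tolerance $\epsilon>0$, put
\[
B=\frac{4M\alpha_4}{\eta_\lambda^2}+\frac{4N\alpha_5}{\eta_\theta^2},\qquad
\sigma=\min\{1,\sqrt{\epsilon/B}\},
\]
and choose floors $0<\uc_1\le\sigma/\eta_\lambda$ and $0<\uc_2\le\sigma/\eta_\theta$. We allow any non-increasing sequences with
\begin{equation}\label{eq:schedule}
\uc_1\le c_1^t\le\max\Big\{\uc_1,\frac{1}{\eta_\lambda(t+1)^{1/4}}\Big\},\qquad
\uc_2\le c_2^t\le\max\Big\{\uc_2,\frac{1}{\eta_\theta(t+1)^{1/4}}\Big\}.
\end{equation}
The original schedule is written $c_1^t=1/(\eta_\lambda(t+1)^{1/4})\ge\uc_1$, and likewise for $c_2^t$. This may mean that the sequence is clipped at its floor, or that it stays above the floor until the run stops. Both readings are covered, since our proof uses no later iteration.

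\subsection{Rescaling the Dual Variables}
For $t\ge T_1$ the cuts are fixed. Define
\[
D=\mathrm{diag}(\eta_\lambda I,\eta_\theta I),\qquad
C_t=\mathrm{diag}(\eta_\lambda c_1^tI,\eta_\theta c_2^tI),\qquad
y=D^{-1/2}(\lambda,\theta).
\]
Then $y$ ranges over the box $Y=D^{-1/2}(\Lambda\times\Theta)$. For a fixed vector $b$ and a fixed matrix $A=[A_0,\dots,A_N]$, partitioned like $u$, we have
\begin{equation}\label{eq:compact}
L_p(u,y)=F(u)+\langle y,Au-b\rangle,\qquad
\Lh_t(u,y)=L_p(u,y)-\tfrac12\langle y,C_ty\rangle.
\end{equation}
Eqs.~\eqref{eq:lambda} and \eqref{eq:theta} become a single projected ascent step with step-size one:
\begin{equation}\label{eq:dual}
y^{t+1}=\Proj_Y\big((I-C_t)y^t+Au^{t+1}-b\big).
\end{equation}
Since $Y$ is a box, $\Proj_Y$ acts on each coordinate separately as a $1$-Lipschitz map.

\section{Discussion}

\begin{definition}\textbf{(Stationarity gap)}
As in \citep{jiao2024}, with all gradients evaluated at $(u^t,\lambda^t,\theta^t)$,
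\[
\nabla G^t=\begin{bmatrix}
\nabla_uL_p\\
\big(\lambda^t-\Proj_\Lambda(\lambda^t+\eta_\lambda\nabla_\lambda L_p)\big)/\eta_\lambda\\
\big(\theta^t-\Proj_\Theta(\theta^t+\eta_\theta\nabla_\theta L_p)\big)/\eta_\theta
\end{bmatrix}.
\]
\end{definition}

\begin{definition}\textbf{($\epsilon$-stationary point)}
Iterate $t$ is $\epsilon$-stationary when $\|\nabla G^t\|^2\le\epsilon$. The least such $t$ is denoted by $T(\epsilon)$.
\end{definition}

\begin{assumption}\label{as:1}\textbf{(Gradient Lipschitz)}
In the variables $(u,\lambda,\theta)$, the gradient of $L_p$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}\label{as:2}\textbf{(Boundedness)}
The primal iterates lie in $U=\{u:\|x_{i,j}\|^2\le\alpha_i,\ \|z_i\|^2\le\alpha_i\ \ \forall i,j\}$.
\end{assumption}

Assumption~\ref{as:2} is only the first part of the corresponding assumption in \citep{jiao2024}. That paper also assumes an upper bound on the master's movement over $\tau$ iterations, and a constant $\vartheta>0$ such that
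\begin{equation}\label{eq:move}
\|u_0^{t+1}-u_0^t\|^2+\|\lambda^{t+1}-\lambda^t\|^2\ge\vartheta\qquad\text{for all }t<T(\epsilon).
\end{equation}
Theorem~\ref{thm:main} uses neither. Its constants, which depend on neither $\epsilon$ nor the floors, are
\[
\ue=\min\{\eta_\lambda,\eta_\theta\},\qquad
R^2=\frac{M\alpha_4}{\eta_\lambda}+\frac{N\alpha_5}{\eta_\theta},
\]
\[
\Omega=\max_UF-\min_UF+L\,\mathrm{diam}(U)\sqrt{M\alpha_4+N\alpha_5},\qquad
\Delta=\Omega+(\tau+5)R^2.
\]

\begin{theorem}\label{thm:main}\textbf{(Iteration Complexity)}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $\epsilon,\eta_\lambda,\eta_\theta>0$, and take
\begin{equation}\label{eq:step}
\eta=\frac{2}{L+\eta_\lambda ML^2+\eta_\theta NL^2+8\Big(\dfrac{M\gamma L^2}{\eta_\lambda\uc_1^2}+\dfrac{N\gamma L^2}{\eta_\theta\uc_2^2}\Big)},
\qquad \gamma\ge2\max\{1,\tau\sigma^2\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
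T(\epsilon)\le\max\Big\{T_1+\tau,\Big\lceil\frac{B^2}{\epsilon^2}\Big\rceil\Big\}+2\tau+\frac{64\tau\Delta}{\epsilon}\Big(\frac1\eta+\frac1{\ue}\Big).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The formula for $\eta$ is that of \citep{jiao2024}, whose statement leaves the constant $\gamma$ unspecified. Here $\gamma=2\tau$ works for every $\epsilon$, and every $\gamma\ge2$ works once $\epsilon\le B/\tau$. A substitution, carried out in Appendix~\ref{app:form}, gives the bound in its original form.

\begin{corollary}\label{cor:form}\textbf{(Theorem 1 of \citealp{jiao2024})}
In the setting of Theorem~\ref{thm:main}, let $\epsilon\le B$ and suppose that either

(a) Eq.~\eqref{eq:move} holds with a constant $\vartheta$, as originally assumed, or

(b) $\min\{\eta_\lambda\uc_1,\eta_\theta\uc_2\}^2\ge\beta\epsilon/B$ with a constant $\beta\in(0,1]$.

\noindent Then, for constants $\bar d,k_d,d_8,d_9$ independent of $\epsilon$,
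\begin{equation}\label{eq:form}
T(\epsilon)\le\max\Bigg\{\frac{B^2}{\epsilon^2},\
\bigg(\frac{4\big(d_9+\frac{\eta_\theta(N-S)L^2}{2}\big)\big(\bar d+k_d\tau(\tau-1)\big)d_8}{\epsilon}+\sqrt{T_1+2}\bigg)^2\Bigg\}
=\mathcal{O}\Big(\frac1{\epsilon^2}\Big).
\end{equation}
\end{corollary}

Case (b) is the more informative one. It asks only that the floors be at least a fixed fraction of their largest allowed values, which the user can arrange in advance. Without Eq.~\eqref{eq:move}, some dependence on the floors is unavoidable, because $\eta$ tends to zero with them. For example, take $N=1$, no cuts and $f_{1,1}=\frac12\|x_{2,1}\|^2$, and start with $\|x_{2,1}^0\|=1$ and all other variables zero. For $\eta\le1$ we get $\|\nabla G^t\|=(1-\eta)^t\ge1-\eta t$, so $T(1/4)\ge1/(2\eta)$.

The original statement also restricts the dual step-sizes, for instance by $\eta_\theta\le2/(L+2c_2^0)$. With $c_2^0=1/\eta_\theta$ this reads $\eta_\theta L\le0$, so it cannot be met literally. Our results hold for all positive dual step-sizes, and hence for whichever upper bounds were intended.

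\section{Conclusion}
The $\mathcal{O}(1/\epsilon^2)$ iteration complexity of AFTO follows from one potential inequality, one summation over disjoint waiting periods, and a counting argument. The proof requires no regularity theory for the value function. It also yields explicit constants and shows that the hypotheses on the master's movement can be replaced by a choice of the regularization floors.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $T_0=\max\{T_1+\tau,\lceil B^2/\epsilon^2\rceil\}$ and $\rho=1/\eta-L/2$. For $t\ge T_0$,
\begin{equation}\label{eq:facts}
0\prec C_t\preceq\sigma I\preceq I,\qquad
8\|C_t^{-1}A\|^2\le\rho,\qquad
8\tau\|A\|^2\le\rho,\qquad
\ue L^2\le2\rho .
\end{equation}
The first fact follows from Eq.~\eqref{eq:schedule} and the last from Eq.~\eqref{eq:step}. For the other two, $\nabla_{(\lambda,\theta)}L_p=D^{-1/2}(Au-b)$, so $\|D^{-1/2}A\|\le L$ by Assumption~\ref{as:1}. The squared diagonal entries of $C_t^{-1}D^{1/2}$ are at most $1/(\eta_\lambda\uc_1^2)$ in the $\lambda$ block and $1/(\eta_\theta\uc_2^2)$ in the $\theta$ block. Hence $4\gamma\|C_t^{-1}A\|^2\le\rho$ by Eq.~\eqref{eq:step}. Now use $\|A\|\le\sigma\|C_t^{-1}A\|$ and the lower bound on $\gamma$.

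For $t>T_1$ we have $y^t\in Y$, and every point of $Y$ has norm at most $R$. Write
\[
p^t=u^{t+1}-u^t,\qquad q^t=y^{t+1}-y^t,\qquad g^t=\nabla_uL_p(u^t,y^t),\qquad
E^t=\frac\rho4\|p^t\|^2+\frac18\|q^t\|^2 .
\]
Let $t\ge T_0$, so that $\hat t_j>T_1$. The block $g_j^t$ depends only on $u_j^t$ and $y^t$, and $u_j$ has not moved since time $\hat t_j$. The staleness error $e_j^t=g_j^t-g_j^{\hat t_j}$ therefore equals $A_j^\top(y^t-y^{\hat t_j})$. By Cauchy--Schwarz,
\begin{equation}\label{eq:stale}
\|e_j^t\|^2\le\tau\sum_{k=\hat t_j}^{t-1}\|A_j^\top q^k\|^2 .
\end{equation}
Finally, define the potential
\[
V_t(u,y)=2\max_{y'\in Y}\Lh_t(u,y')-\Lh_t(u,y).
\]

\begin{lemma}\label{lem:one}\textbf{(One step)}
For $t\ge T_0$,
\[
V_t(u^{t+1},y^{t+1})-V_t(u^t,y^t)\le-\frac\rho4\|p^t\|^2-\frac14\|q^t\|^2+\frac1\rho\sum_{j\in Q^{t+1}}\|e_j^t\|^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and mark the next iterate by $+$. Let $\bar y$ maximize $\Lh(u^+,\cdot)$ over $Y$. It is a fixed point of the dual update in Eq.~\eqref{eq:dual}, so $|\bar y_i-y_i^+|\le(1-C_{ii})|\bar y_i-y_i|$ in each coordinate $i$. By the triangle inequality, $C_{ii}|\bar y_i-y_i|\le|q_i|$. Together with Eq.~\eqref{eq:facts}, this gives
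\begin{equation}\label{eq:cross}
2\langle\bar y-y,Ap\rangle\le2\|q\|\,\|C^{-1}Ap\|\le\frac14\|q\|^2+\frac\rho2\|p\|^2 .
\end{equation}
The projection inequality gives $\langle\nabla_y\Lh(u^+,y),q\rangle\ge\|q\|^2$. Since $C\preceq I$,
\[
\Lh(u^+,y^+)-\Lh(u^+,y)=\langle\nabla_y\Lh(u^+,y),q\rangle-\tfrac12\langle q,Cq\rangle\ge\tfrac12\|q\|^2 .
\]
Combining this with $\max_Y\Lh(u,\cdot)\ge\Lh(u,\bar y)$, we obtain
\begin{align}
V(u^+,y^+)-V(u,y)
&\le2\big[\Lh(u^+,\bar y)-\Lh(u,\bar y)\big]-\big[\Lh(u^+,y)-\Lh(u,y)\big]-\tfrac12\|q\|^2\notag\\
&=L_p(u^+,y)-L_p(u,y)+2\langle\bar y-y,Ap\rangle-\tfrac12\|q\|^2 .\label{eq:key}
\end{align}
Active blocks satisfy $g_j=e_j-p_j/\eta$, and the others have $p_j=0$. The descent lemma and Young's inequality give
\begin{equation}\label{eq:descent}
L_p(u^+,y)-L_p(u,y)\le\langle g,p\rangle+\frac L2\|p\|^2
=-\rho\|p\|^2+\sum_{j\in Q^+}\langle e_j,p_j\rangle
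\le-\frac{3\rho}4\|p\|^2+\frac1\rho\sum_{j\in Q^+}\|e_j\|^2 .
\end{equation}
Insert Eqs.~\eqref{eq:cross} and \eqref{eq:descent} into Eq.~\eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:sum}\textbf{(Total movement)}
For every $T>T_0$, we have $\sum_{t=T_0+1}^{T-1}E^t\le\Delta$.
\end{lemma}

\begin{proof}
We sum Lemma~\ref{lem:one} over $T_0<t<T$, which requires three estimates.

\emph{Staleness.} Fix $j$. As $t$ runs over the steps with $j\in Q^{t+1}$, the intervals $[\hat t_j,t-1]$ are disjoint. Eqs.~\eqref{eq:stale} and \eqref{eq:facts} and the bound $\|q^k\|\le2R$ give
\[
\frac1\rho\sum_{t=T_0+1}^{T-1}\sum_{j\in Q^{t+1}}\|e_j^t\|^2
\le\frac\tau\rho\sum_{k=T_0-\tau+2}^{T-1}\|A^\top q^k\|^2
\le\frac18\sum_{k=T_0+1}^{T-1}\|q^k\|^2+\frac{\tau-1}2R^2 .
\]

\emph{Regularization.} Let $y^\circ$ be a corner of $Y$ at which every $|y_i|$ is largest. On $Y$ we have $0\le\Lh_{t+1}-\Lh_t\le\frac12\langle y^\circ,(C_t-C_{t+1})y^\circ\rangle$. Hence $V_{t+1}-V_t\le\langle y^\circ,(C_t-C_{t+1})y^\circ\rangle$, and these terms sum to at most $R^2$.

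\emph{Endpoints.} Let $\phi(u)=\max_YL_p(u,\cdot)$, which varies by at most $\Omega$ on $U$ because $\|D^{-1/2}A\|\le L$. For $t>T_0$ and $y\in Y$, the projection inequality for the step that produced $y^t$ gives
\[
L_p(u^t,y)-L_p(u^t,y^t)=\langle Au^t-b,y-y^t\rangle\le\langle y^t-(I-C_{t-1})y^{t-1},y-y^t\rangle\le4R^2 .
\]
Since $0\le L_p-\Lh_t\le R^2/2$ on $Y$, it follows that
\[
\phi(u^t)-\tfrac12R^2\le\max_Y\Lh_t(u^t,\cdot)\le V_t(u^t,y^t)\le\phi(u^t)+\tfrac92R^2 .
\]
So $V_t(u^t,y^t)$ falls by at most $\Omega+5R^2$ between times $T_0+1$ and $T$.

Altogether, $\sum_{t=T_0+1}^{T-1}E^t\le\frac{\tau-1}2R^2+R^2+\Omega+5R^2\le\Delta$.
\end{proof}

\begin{lemma}\label{lem:gap}\textbf{(Gap from movement)}
Let $K=16(\rho+1/\ue)$. For $t>T_0+\tau$,
\[
\|\nabla G^t\|^2\le\frac\epsilon2+K\sum_{k=t-\tau}^{t+\tau-1}E^k .
\]
\end{lemma}

\begin{proof}
For each block $j$, take the first $k\ge t$ with $j\in Q^{k+1}$. Then $k<t+\tau$ and $p_j^k=-\eta g_j^{\hat t_j}$, so $g_j^t=e_j^t-p_j^k/\eta$. By Eqs.~\eqref{eq:stale} and \eqref{eq:facts},
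\[
\|g^t\|^2\le\frac2{\eta^2}\sum_{k=t}^{t+\tau-1}\|p^k\|^2+\frac\rho4\sum_{k=t-\tau}^{t-1}\|q^k\|^2 .
\]
The dual part of $\nabla G^t$ is $D^{-1/2}\big(y^t-\Proj_Y(y^t+Au^t-b)\big)$. Replace the first $y^t$ by its expression from Eq.~\eqref{eq:dual}, and use that $\Proj_Y$ is $1$-Lipschitz in each coordinate. The squared norm of the dual part is then at most
\[
\|D^{-1/2}(q^{t-1}+C_{t-1}y^{t-1})\|^2
\le\frac2{\ue}\|q^{t-1}\|^2+2\sigma^2\|D^{-1/2}y^{t-1}\|^2
\le\frac2{\ue}\|q^{t-1}\|^2+\frac\epsilon2,
\]
because $\|D^{-1/2}y\|^2=\|\lambda\|^2/\eta_\lambda^2+\|\theta\|^2/\eta_\theta^2\le B/4$ on $Y$. It remains to compare coefficients. By Eq.~\eqref{eq:facts},
\[
\frac2{\eta^2}=2\Big(\rho+\frac L2\Big)^2\le4\rho^2+L^2\le\frac{K\rho}4,\qquad
\frac\rho4+\frac2{\ue}\le\frac K8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lfloor2K\Delta/\epsilon\rfloor+1$, and suppose that $T(\epsilon)>T_0+2\tau n$. Split the steps $T_0+1,\dots,T_0+2\tau n$ into $n$ consecutive windows of the form $[t-\tau,t+\tau-1]$. By Lemma~\ref{lem:sum}, on one of them $\sum_kE^k\le\Delta/n<\epsilon/(2K)$. For the corresponding $t$, Lemma~\ref{lem:gap} gives $\|\nabla G^t\|^2<\epsilon$, although $t<T(\epsilon)$. This contradiction shows that
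\[
T(\epsilon)\le T_0+2\tau n\le T_0+2\tau+\frac{4\tau K\Delta}{\epsilon}.
\]
Eq.~\eqref{eq:main} follows because $\rho\le1/\eta$.
\end{proof}

\section{Proof of Corollary~\ref{cor:form}}\label{app:form}

Recall that $B/\epsilon\ge1$. We first show that, in both cases, there is a constant $\kappa$ with
\begin{equation}\label{eq:kappa}
T(\epsilon)\le T_0+2\tau+64\tau\Delta\kappa/\epsilon^2 .
\end{equation}
In case (a), put $\nu=8\max\{1/(\ue L^2),\eta_\lambda\}$. For $T_0<t<T(\epsilon)$, Eqs.~\eqref{eq:move} and \eqref{eq:facts} give $\vartheta\le\|p^t\|^2+\eta_\lambda\|q^t\|^2\le\nu E^t$. Lemma~\ref{lem:sum} yields $T(\epsilon)\le T_0+1+\nu\Delta/\vartheta$, so $\kappa=\nu B^2/\vartheta$ works. In case (b), Eq.~\eqref{eq:step} gives $1/\eta+1/\ue\le\kappa/\epsilon$ with
\[
\kappa=B\Big[\frac L2+\frac1{\ue}+L^2(M\eta_\lambda+N\eta_\theta)\Big(\frac12+\frac{4\gamma}\beta\Big)\Big],
\]
and Eq.~\eqref{eq:kappa} follows from Eq.~\eqref{eq:main}.

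Now take $\bar d=k_d=1+\Omega+7R^2$, $d_8=\sqrt{B^2+4\kappa}$ and $d_9=1$. Since $\tau\le1+\tau(\tau-1)$, the number $W=\bar d+k_d\tau(\tau-1)$ is at least $\max\{\tau,\tau\Delta\}$. Hence
\[
T(\epsilon)\le T_1+1+\frac{4\tau B^2+64\tau\Delta\kappa}{\epsilon^2}
\le T_1+2+\Big(\frac{4Wd_8}{\epsilon}\Big)^2,
\]
which is at most the second entry of the maximum in Eq.~\eqref{eq:form}. \qed

\end{document}
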